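# Limits of Faster Convergence for Unknown-Game Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unknown-game bandits, each agent of a repeated general-sum game observes only the exact expected reward of the action it played. Huang and Pan showed that $N$ agents with at most $A$ actions can keep their total swap regret at $\tilde O(N^{3/2}A^2T^{1/4})$ over $T$ rounds. We prove two lower bounds for games with real-valued rewards. Both hold for all randomized learning dynamics, even when the agents pool their observations. First, let one agent have $A$ actions and $M$ others have two each, where $200\ln A\le M\le A$ and $T\ge AM^5$. The worst-case swap regret is then $\Omega(AM/\ln^2A)$, and coordinated agents can achieve $O(AM\ln T)$. Second, for two agents with $A$ actions each and any $T$, the optimal worst-case swap regret is $\min\{T,A^2\}$ up to a factor $e^{O(\sqrt{\ln A})}$. Hence no guarantee that is polylogarithmic in $T$ can lower the exponent of $A$ in the bound of Huang and Pan.

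## I. INTRODUCTION

Unknown-game bandits model agents that interact through a black box, such as devices choosing among wireless networks. In each round, an agent draws an action from a mixed strategy and observes the expected reward of that action against the mixed strategies of the others. If every agent has small *swap regret*, the joint play approaches a correlated equilibrium (CE).

Huang and Pan [1] proved that $N$ agents running OFTRL-LogBar-Bandit have total swap regret $\tilde O(N^{3/2}A^2T^{1/4})$. They asked whether the dependence on $T$ can be made logarithmic, as it is under full information. We ask what any such improvement must still pay for the size of the game.

The obvious lower bound is $\Omega(A)$, because an agent has to try its actions. The feedback model of [1] makes it hard to go further. If the rewards are rational, one observation against a mixed strategy with rationally independent entries reveals a whole row of a reward matrix. Two agents can then learn their game in $2A$ rounds. Lower bounds that count payoff entries or communicated bits therefore do not carry over.

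We show that, for real-valued rewards, the cost of trying one's actions must be paid many times over.

- **Actions and agents multiply.** Let one agent with $A$ actions face $M$ binary agents, where $200\ln A\le M\le A$. For $T\ge AM^5$, the worst-case swap regret is $\Omega(AM/\ln^2A)$ (Theorem V.3). For coordinated agents this is tight up to logarithmic factors. Under full information they would need only $O(M\ln T)$.
- **The exponent of $A$ is optimal.** For two agents with $A$ actions, the optimal worst-case swap regret is $\min\{T,A^2\}$ up to a factor $A^{o(1)}$ (Theorem V.6 and Proposition V.8). The same games give the lower bound $\min\{T,A\}/A^{o(1)}$ for randomized dynamics with full information.

## II. RELATED WORKS

**Faster Regret Convergence:** Wei and Luo [2] studied this feedback model for zero-sum games, and [1] treats swap regret in general-sum games. Under full information, swap regret $O(NA^{5/2}\ln T)$ is achievable [3], and external regret can be made independent of $T$ [4], [5]. Against an adversary, bandit swap regret $\tilde O(A\sqrt T)$ is achievable [6].

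**Lower Bounds:** The swap-regret lower bounds of [6]–[8] have order at most $\sqrt{AT}$, up to logarithms. They use an adversary that changes the rewards, so they do not apply to self-play in a fixed game. For fixed games, there are lower bounds on payoff queries [9], communication [10], computation [11] and the support size of a CE [12]. None of these restricts computationally unbounded agents that observe exact expectations and are judged by expected play. The barriers in [13] concern particular families of algorithms. We know of no earlier lower bound for all dynamics in the model of [1] that is superlinear in $A$.

**Techniques:** Hidden paths are standard in equilibrium lower bounds [9], and trees of actions appear in [7], [8]. Viewing deviations as a flow goes back to [14], [15]. Hiding a sparse signal from exact linear measurements with Gaussian noise is familiar from sparse recovery [16]. Our comparison of nearby instances is modeled on the relational adversary method [17].

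## III. PROBLEM FORMULATION

Agent $n\in[N]$ has a finite action set $\mathcal A_n$ and a reward function $u_n$ with values in $[0,1]$. In round $t$, the actions $a_n^t\sim p_n^t$ are drawn independently. Agent $n$ observes $u_n^t(a_n^t)$, where $u_n^t(a):=\mathbf E_{a_{-n}\sim p^t_{-n}}[u_n(a;a_{-n})]$. Under *full information*, it observes the whole vector $u_n^t$. As in [1],

$$R_n^{\rm swa}(T):=\max_{F:\mathcal A_n\to\mathcal A_n}\mathbf E\Big[\sum_{t=1}^T \big(u_n^t(F(a_n^t))-u_n^t(a_n^t)\big)\Big].$$

**Definition III.1** (Coordinated Dynamics). A coordinated dynamics is a randomized controller that chooses all mixed strategies in every round. It knows $T$ and the action sets, and it sees the past actions and observations of all agents.

Every uncoupled dynamics is a special case.

We describe games by reward arrays $Y=(Y_n)_n$ with entries in $[-2,2]$, and set $u_n=(Y_n+2)/4$. For a distribution $\mu$ on joint actions, the *gain* of a swap function $F$ of agent $n$ is $\mathbf E_\mu[Y_n(F(a_n);a_{-n})-Y_n(a)]$. Let $\Gamma_Y(\mu)$ be the largest gain over all $n$ and $F$. Thus $\mu$ is a CE exactly when $\Gamma_Y(\mu)=0$. If $\mu$ is the expected empirical distribution of play, then

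$$\max_nR_n^{\rm swa}(T)=T\,\Gamma_Y(\mu)/4.\tag{1}$$

Our random games have the form $Y=X+\text{Gaussian noise}$, where the noise is drawn once, before play. A realization is *good* if no entry of the noise exceeds a specified $\rho$ in absolute value. We only ever select good realizations. On the others, we clip the feedback to $[0,1]$ so that the dynamics remains defined.

## IV. THE HARD GAMES

### A. The Key Game

In a *hub game*, agent 1 (the hub) has $A$ actions and $M$ other agents choose bits $z=(z_1,\dots,z_M)$. Assume $200\ln A\le M\le A$, and put $K=\lfloor M/8\rfloor$ and $r=\lceil12\log_2A\rceil$.

The hub has a *safe* action $0$. Each other action $b$ has a public label $\lambda(b)\in[M]$, and each label is used at most $2A/M$ times. Draw distinct non-safe actions $k_1,\dots,k_K$ uniformly at random and call them *keys*. The remaining non-safe actions are *dummies*. With $|z|=\sum_mz_m$, define

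$$G_i(z)=\mathbf 1[|z|\le K]\prod_{j=\max(1,i-r)}^{i-1}z_{\lambda(k_j)},\qquad \nu_i=\frac12+\frac i{2K}.$$

In $X$, the hub earns $1/2$ from the safe action, $\nu_iG_i(z)$ from $k_i$, and $0$ from a dummy. When the hub plays $a$, binary agent $m$ earns $z_m(\mathbf 1[\lambda(a)=m]-\mathbf 1[a=0])$. Playing a key thus encourages the bit that the next key needs.

The noise has the same form as the gates $G_i$. For $w\in[M]^r$, let $\psi_w(z)=\mathbf 1[|z|\le K]\prod_{j\le r}z_{w_j}$. To obtain $Y$, add $\sigma\langle\zeta_b,\psi(z)\rangle$ to the hub's reward for each $b\neq0$, where the $\zeta_b$ are independent standard Gaussian vectors. Here

$$\rho=\frac1{16M^4},\qquad\sigma^2=\frac{\rho^2}{4AK^r}.$$

### B. The Audit Game

This game has two agents with $A$ actions each. Fix integers $\ell\ge3$ and $d\ge1$ with $6d\ell^{d+1}\le A$. Put $\gamma=1/(20d\ell)$ and $\alpha=\gamma^3$.

Take the complete $\ell$-ary tree of depth $d$, with root $o$. Each internal node $v$ has a public first child $v_1$. Its other children receive a hidden order $v_2,\dots,v_\ell$, chosen uniformly and independently for each $v$. Let $e(y)$ be the leaf reached from a node $y$ by always moving to the last child. Let $\mathrm{nx}(v_i)=v_{i+1}$ for $i<\ell$, $\mathrm{nx}(v_\ell)=v$, and $\mathrm{nx}(o)=o$.

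**Rows.** For each node $y$, agent 1 has a *block* $D_y$ consisting of

- a *pass* $s_y$;
- a *claim* $(y,j,z)$ for each leaf $j$ in the subtree of $y$ and each sibling or parent $z$ of $y$ (with $z=o$ if $y=o$).

The claim $x_y=(y,e(y),\mathrm{nx}(y))$ is *true*, and all other claims are *false*. We call $x_o$ the *goal*. There are at most $(d\ell+3)\ell^d\le A$ rows so far. Pad $D_o$ with false claims that name no leaf until there are $A$ rows.

Let $C_{y,j}$ be the set of at most $\ell$ claims $(y,j,\cdot)$. Let $S_y$ be the union of the blocks in the subtree of $y$.

A claim $(y,j,z)$ *points to* $z$, and padding rows point to $o$. A pass $s_y$ points to the first child of $y$, or to $y$ if $y$ is a leaf. Define

$$\beta_y(a)=\mathbf 1[a\text{ points to }y]+\gamma\mathbf 1[y=o]-(1+\gamma)\mathbf 1[a\in D_y].$$

For internal $y$, the *witness* $w_{y,j}$ is the claim $(y',j,y)$, where $y'$ is the child of $y$ whose subtree contains $j$. For a leaf $j$, let $w_{j,j}=s_j$.

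**Columns.** Agent 2 has the following public *audits* $c$, each described by two functions of the row. Here $j$ ranges over the leaves in the subtree of $y$. In the last line, $y$ and $y'$ are distinct children of a node $v$, and $\omega_v=1+\mathrm{depth}(v)/d$.

| Audit $c$ | $g_c$ | $h_c$ |
|---|---|---|
| balance $(y,\pm)$ | $\pm\mathbf 1_{D_y}$ | $\pm\beta_y$ |
| end $(y,j)$ | $\mathbf 1_{C_{y,j}}-\mathbf 1_{S_y}$ | $\mathbf 1_{\{w_{y,j}\}}$ |
| split $(y,y',j)$ | $\mathbf 1_{C_{y,j}}$ | $\alpha+\alpha\omega_v\mathbf 1_{\{s_v\}}+\alpha^2\mathbf 1_{\{s_y,s_{y'}\}}+\alpha^3\mathbf 1_{C_{y,j}}$ |

In an audit column, the rewards are

$$X_1(a,c)=g_c(a)+\tfrac\alpha4\mathbf 1[a\text{ is a pass}],\qquad X_2(a,c)=\alpha^8h_c(a).$$

There are at most $(d\ell+5)\ell^d\le A/2$ audits, and they do not depend on the hidden orders.

The remaining columns form a set $\mathcal H$. Each claim $a$ receives an independent uniform column $c(a)\in\mathcal H$. At $(a,c(a))$, the rewards $(X_1,X_2)$ are $(-1,1)$ if $a$ is false and $(1,1)$ if $a$ is the goal. All other rewards in $\mathcal H$ are zero. Write $c^*=c(x_o)$.

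To obtain $Y$, add independent $\mathcal N(0,\sigma^2)$ noise to all $2A^2$ entries. For this game, $\rho=\alpha^{15}/12$ and $\sigma=\rho/(3\sqrt{\ln A})$.

The hidden orders arrange all $\ell^d$ leaves along a path, whose end is hard to find. A true claim lets agent 1 skip a whole subtree. The chains of deviations used in the analysis therefore have length only $O(d\ell)$, which keeps their gains large.

## V. ANALYTICAL RESULTS

Each lower bound combines two lemmas. One shows that low swap regret forces particular actions, and the other shows that those actions are costly to find. Throughout, $A$ is sufficiently large.

### A. Regret Lower Bound for Many Agents

**Lemma V.1.** *In the noiseless key game, every $\mu$ satisfies $\mu(\text{the hub does not play }k_K)\le M^4\,\Gamma_X(\mu)$.*

**Lemma V.2.** *Let $T\ge AM$. Suppose that, in every good key game, a coordinated dynamics plays $k_K$ at least $3T/4$ times in expectation. Then, in some good key game, it plays dummies $\Omega(AM/\ln^2A)$ times in expectation.*

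*Proof Sketch.* Each key is eliminated in favor of the next, which gives Lemma V.1. For Lemma V.2, a key more than $r$ places ahead of the known keys looks like a dummy. Advancing by $r$ places therefore takes $\Omega(A/r)$ trials. The full proofs are in Appendices B and C. □

**Theorem V.3.** *Let $200\ln A\le M\le A$ and $T\ge AM$. Suppose a coordinated dynamics keeps every agent's swap regret at most $T/(32M^4)$ in every hub game. Then, in some hub game,*

$$R_1^{\rm swa}(T)=\Omega\big(AM/\ln^2A\big).$$

*Consequently, for $T\ge AM^5$, every coordinated dynamics has $\max_nR^{\rm swa}_n(T)=\Omega(AM/\ln^2A)$ in some hub game.*

*Proof.* In a good key game, (1) gives $\Gamma_X(\mu)\le\Gamma_Y(\mu)+2\rho\le1/(4M^4)$. By Lemma V.1, the hypothesis of Lemma V.2 holds. The swap function that sends dummies to the safe action gains at least $(1/2-\rho)/4$ in $u_1$ on every play of a dummy. This proves the first statement. If its hypothesis fails and $T\ge AM^5$, some agent has regret above $AM/32$. □

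By the first statement, the hub cannot escape this cost by letting the other agents converge more slowly.

### B. Regret Lower Bound for Two Agents

**Lemma V.4.** *In every good audit game, every $\mu$ satisfies $1-\mu(x_o,c^*)\le6\alpha^{-15}\,\Gamma_Y(\mu)$.*

**Lemma V.5.** *Suppose a randomized algorithm adaptively makes at most $Q$ exact linear measurements of the random audit game $Y\in\mathbb R^{2A^2}$. The probability that one of these measurements is the entry $Y_1(x_o,c^*)$ is at most*

$$1152\,d\,(24/\ell)^d\,\frac{Q}{\sigma^2A}.$$

*Proof Sketch.* The hidden columns keep false claims rare. On the other rows, any audit that is nearly a best response rewards agent 1 for following the pointers. This gives Lemma V.4. For Lemma V.5, we show that each level of the tree dilutes the measurements aimed at the goal by a factor $\ell/24$. The full proofs are in Appendices D and E. □

**Theorem V.6.** *For every $T$ and every coordinated dynamics, there is an $A\times A$ game with a unique CE in which*

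$$\max_nR_n^{\rm swa}(T)\ge e^{-O(\sqrt{\ln A})}\min\{T,A^2\}.$$

*Under full information, the same holds with $\min\{T,A\}$ in place of $\min\{T,A^2\}$.*

*Proof.* Take $\ell=\lceil e^{\sqrt{\ln A}}\rceil$ and the largest $d$ with $6d\ell^{d+1}\le A$. Then $d\le\sqrt{\ln A}$, and each of $A/\ell^d$, $24^d$, $1/\alpha$ and $1/\sigma$ is $e^{O(\sqrt{\ln A})}$. So the bound of Lemma V.5 is at most $1/4$ for some $Q=A^2e^{-O(\sqrt{\ln A})}$.

Simulate each round with three measurements: the two observations and the entry $Y_1(a_1^t,a_2^t)$. With probability at least $3/4$, the pair $(x_o,c^*)$ is not played in the first $T_0=\lfloor Q/3\rfloor$ rounds. The game is good with probability at least $1-4A^{-5/2}\ge1/2$. Hence, in some good game, this pair is played within $T_0$ rounds with probability at most $1/2$.

In that game, $T(1-\mu(x_o,c^*))\ge\min\{T,T_0\}/2$. Lemma V.4 and (1) give

$$\max_nR_n^{\rm swa}(T)\ge\alpha^{15}\min\{T,T_0\}/48.$$

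Lemma V.4 also shows that the CE is unique. Under full information, use $2A+1$ measurements per round. □

Taking $T=A^2$ gives the following.

**Corollary V.7.** *If a dynamics with bandit feedback guarantees swap regret $\tilde O(A^aT^b)$ in all $A\times A$ games for all $A$ and $T$, then $a+2b\ge2$.*

At the rate $T^{1/4}$ of [1], the exponent of $A$ is thus at least $3/2$. At a polylogarithmic rate it is at least $2$.

### C. Tightness

**Proposition V.8.** *(i) In hub games with $M\le A$ and $T\geq 2$, a coordinated dynamics gives every agent swap regret $O(AM\ln T)$, or $O(M\ln T)$ under full information. (ii) In $A\times A$ games, an uncoupled dynamics in which the agents know $A$ and their own indices has swap regret at most $\min\{T,3A^2+4\}$.*

*Proof.* (i) We apply the cutting-plane argument of [15] to the binary agents only. Maintain a convex subset of the simplex on $[M]\times\{0,1\}$, initially the whole simplex. At its centroid $\theta$, let agent $m$ play $1$ with probability $x_m=\theta_{m,0}/(\theta_{m,0}+\theta_{m,1})$.

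In $A+2M$ rounds, find a best response $a$ of the hub to $x$, and the advantage $\delta_m$ of action $1$ over action $0$ for each agent $m$ at $(a,x)$. Two rounds suffice under full information. Agent $m$'s two swaps gain $g_{m,0}=(1-x_m)\delta_m$ and $g_{m,1}=-x_m\delta_m$, so $\langle\theta,g\rangle=0$.

If $g=0$, play $(a,x)$ forever. Otherwise keep the part of the set where $\langle\cdot,g\rangle\ge0$. A cut through the centroid leaves at most a $1-1/e$ fraction of the volume [18].

Suppose some $\theta^*$ satisfies $\langle\theta^*,g\rangle\ge1/T$ for all cuts. Then the remaining set contains the simplex shrunk toward $\theta^*$ by the factor $1/(2T)$. This is impossible after $O(M\ln T)$ cuts. By the minimax theorem, some mixture of the queried profiles then has all $2M$ gains at most $1/T$. The hub best responds in each of these profiles. Sampling from the mixture in the remaining rounds adds at most $2$ to any swap regret.

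(ii) The agents first play all $A^2$ joint actions, so each learns its own matrix. Call an agent *responsive* if one of its actions has a reward that depends on the opponent's action.

Each agent in turn acts as sender, while the receiver fixes such an action if it has one. The sender draws uniformly random mixed strategies $p,p'$. It plays $p$, then $p'$, and then $(1-x)p+xp'$ for each of its $A^2$ rewards $x$. Almost surely, the first two observations of a responsive receiver differ, so it recovers the sender's matrix.

From then on, an unresponsive agent plays its first optimal action, and a responsive opponent best responds to it. If both are responsive, they play the lexicographically first Nash equilibrium. No further regret accrues. □

## VI. CONCLUSION

Exact expected rewards do not let agents avoid repeated exploration. In both families of games studied here, the unavoidable swap regret at long horizons is nearly the product of one agent's number of actions and the total number of actions of its opponents.

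Two questions remain open. Our upper bound for hub games uses coordination, and we have not matched it with uncoupled dynamics. We also do not determine the optimal joint dependence on $N$ and $A$ when all agents have $A$ actions.

## APPENDIX

### A. Useful Facts

Consider adaptive exact linear measurements of $\theta+\sigma\zeta$, where $\theta$ is fixed and $\zeta$ is standard Gaussian. Replace each measurement vector by its normalized component $q_t$ orthogonal to the earlier ones, and skip it if that component is zero. The original answers can be recovered from the new ones without knowing $\theta$. By rotational invariance, the new answer has conditional law $\mathcal N(\langle q_t,\theta\rangle,\sigma^2)$ given the past. Changing $\theta$ to $\theta'$ therefore contributes

$$\langle q_t,\theta-\theta'\rangle^2/(2\sigma^2)\tag{2}$$

to the chain rule for KL divergence.

We also use Pinsker's inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. Since $dP\le2\,dP'+2(\sqrt{dP}-\sqrt{dP'})^2$, every random variable $Z\in[0,\tau]$ satisfies

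$$\mathbf E_PZ\le2\mathbf E_{P'}Z+2\tau\,\mathrm{KL}(P\|P').\tag{3}$$

### B. Proof of Lemma V.1

Write $\Gamma=\Gamma_X(\mu)$, let $a$ be the hub's action, and let $S=\mu(a=0)$.

**Step 1: Dummies and the safe action.** Swapping dummies to $0$ gives $\mu(a\text{ is a dummy})\le2\Gamma$.

Suppose no key has label $m$. Agent $m$'s deviation to $0$ gives $\mu(a=0,z_m=1)\le\Gamma+\mu(\lambda(a)=m)$. Whenever $G_1(z)=0$, some such $m$ has $z_m=1$. Summing over these $m$ gives $\mu(a=0,G_1=0)\le(M+2)\Gamma$.

Swapping $0$ to $k_1$ gains at least $S/(2K)-\mu(a=0,G_1=0)$. Hence $S\le2K(M+3)\Gamma$, and so $S+\Gamma\le M^2\Gamma/2$.

**Step 2: The bits follow the hub.** For every $m$, the deviation to $1$ gives $\mu(\lambda(a)=m,z_m=0)\le\Gamma+S$. Therefore $\mu(a\ne0,z_{\lambda(a)}=0)\le M^3\Gamma/2$.

**Step 3: The early keys.** Since $G_{i+1}\ge G_iz_{\lambda(k_i)}$, we have

$$\nu_{i+1}G_{i+1}-\nu_iG_i\ge G_i/(2K)-(1-z_{\lambda(k_i)}).$$

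Let $V=\sum_{i<K}\mu(a=k_i,G_i=1)$. Swapping $k_i$ to $k_{i+1}$ for all $i<K$ gives $V\le2K(1+M^3/2)\Gamma$. Swapping these keys to $0$ instead gives $\sum_{i<K}\mu(a=k_i)\le2\Gamma+2V$.

The total mass outside $k_K$ is thus at most $(4+M/2+M^2/2+M^4/4)\Gamma\le M^4\Gamma$. □

### C. Proof of Lemma V.2

Since $\|\psi(z)\|^2\le K^r$, each noise entry has variance at most $\rho^2/(4A)$. The game is therefore good with probability at least $1-2A\,2^Me^{-2A}=1-o(1)$. The rewards of the binary agents are public, so only the hub's feedback is informative.

**Step 1: Epochs.** Let $J=\lfloor(K-1)/r\rfloor\ge1$ and $L=\lfloor A/(8r)\rfloor$. Then $JL=\Omega(AM/\ln^2A)$ and $JL\le\min\{T/4,A^2\}$.

In epoch $e\in[J]$, call the first $(e-1)r$ keys *old*, the next $r$ keys *near*, and the others *far*. A *probe* is a round in which the hub plays neither the safe action nor an old key. An epoch ends at its first probe of a near key or at its $L$-th probe, whichever comes first. Just before the feedback for that last probe, the near keys are *announced* in the transcript.

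The transcript also contains the controller's random seed, the actions and the feedback. It stops after epoch $J$ or round $T$, whichever comes first. Let $P$ be the joint law of the keys and the transcript.

If epoch $J$ is not completed, every play of $k_K$ is a probe, so $k_K$ is played at most $T/4$ times. The hypothesis of the lemma therefore gives

$$P(\text{epoch }J\text{ is completed})\ge1/2-o(1).\tag{4}$$

**Step 2: An auxiliary law.** A far key $k_i$ has $i>r$, so $G_i=\psi_{w_i}$ with $w_i=(\lambda(k_{i-r}),\dots,\lambda(k_{i-1}))$. A probe of a dummy or a far key $b$ is thus a linear measurement of $\theta_b+\sigma\zeta_b$. Here $\theta_b=0$ for a dummy, and $\theta_{k_i}$ is $\nu_i$ times the unit vector at $w_i$.

Orthogonalize the measurements of each row as in Appendix A. Define $P_0$ by the same conditional laws as $P$, except that the orthogonalized answers for far keys have mean zero.

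The conditional law of the feedback for an announced key depends only on announced keys and the transcript. Under $P_0$, the keys are therefore uniform among the sequences consistent with the transcript so far. Consistency means agreeing with the announcements and having no near key among the earlier probes of the current epoch.

In particular, given the transcript and all other keys, each unannounced key is uniform on at least $A-1-K-L\ge A/2$ actions. Given the past and the probed action, this has three consequences under $P_0$.

1. The action is a dummy with probability at least $1-2K/A\ge3/4$.
2. It is a near key with probability at most $2r/A\le1/(4L)$.
3. Given that it is the far key $k_i$, the keys $k_{i-r},\dots,k_{i-1}$ are all unannounced. So $w_i$ takes any given value with probability at most $(4/M)^r$.

By item 3, a unit vector $q$ determined by the past has conditional expectation $\mathbf E_0[q(w_i)^2]\le(4/M)^r$. By (2),

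$$\mathrm{KL}(P_0\|P)\le\frac{JL\,(4/M)^r}{2\sigma^2}\le512A^{11}\Big(\frac{4K}M\Big)^r\le\frac{512}A.$$

Hence $P$ and $P_0$ are at total variation distance $o(1)$.

**Step 3: Counting dummies.** Let $U$ be the number of probes in the transcript and $D\le JL$ the number of probes of dummies. Each completed epoch contains a probe of a near key or has $L$ probes. By item 2, the expected number of completed epochs under $P_0$ is at most $5\mathbf E_0U/(4L)$.

With (4), this gives $\mathbf E_0U\ge(2/5-o(1))JL$. Item 1 then gives $\mathbf E_0D\ge(3/10-o(1))JL$. Passing to $P$ and discarding games that are not good costs $o(JL)$. So some good game has $\mathbf ED\ge JL/4$. □

### D. Proof of Lemma V.4

The *core* consists of the passes and the true claims other than the goal. Let $\phi$ send a core row that points to $y$ to the true claim $x_y$. For a distribution $p$ on the core, let $\phi p$ be its image under $\phi$, and define the signed measure

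$$\xi=\phi p-p+\gamma(\delta_{s_o}-p).$$

We write $p(f)$ and $\xi(f)$ for integrals. By construction, $\xi(D_y)=p(\beta_y)$. The witness $w_{y,j}$ lies in the core exactly when $j=e(y)$.

**Lemma A.1.** *If an audit $c$ satisfies $p(h_c)\ge p(h_{c'})-\alpha^4$ for all audits $c'$, then $\xi(g_c)\ge\alpha/2$.*

*Proof.* Split audits score at least $\alpha$, so $p(h_c)\ge\alpha/2$. For a balance audit, $\xi(g_c)=p(h_c)$, and we are done.

For an end audit $(y,j)$, a positive score forces $j=e(y)$. Then $\xi(g_c)=-\xi(S')$, where $S'=S_y\setminus\{x_y\}$. The map $\phi$ moves no mass into $S'$ from outside, and it moves the witness out. The term $\gamma(\delta_{s_o}-p)(S')$ is nonpositive, and is zero when $y=o$. Hence $\xi(g_c)\ge p(h_c)$.

Now let $c=(y,y',j)$ be a split audit at the node $v$. Every audit then scores at most $4\alpha$. For all nodes $z$, this gives

$$|\xi(D_z)|\le4\alpha,\qquad b_z:=p(w_{z,e(z)})\le4\alpha.\tag{5}$$

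Put $t_0=p(s_v)$, $t_i=p(x_{v_i})$ and $f_i=p(s_{v_i})$.

**Step 1: The node $v$ carries substantial mass.** Since $\xi(D_o)=b_o+\gamma-(1+\gamma)p(s_o)$, (5) gives $p(s_o)\ge\gamma/2$. Comparing $c$ with a split audit at any internal node $z$ gives

$$\omega_zp(s_z)\le\omega_vt_0+2\alpha.$$

Taking $z=o$ yields $t_0\ge\gamma/5$, so $8\alpha\le\gamma t_0$. Taking $z=v_i$ yields

$$f_i\le\Big(1-\frac1{2d}+\gamma\Big)t_0.\tag{6}$$

If $v_i$ is a leaf, (6) follows instead from $f_i=b_{v_i}\le4\alpha$.

**Step 2: Two children carry substantial mass.** We have $\xi(D_{v_i})=t_{i-1}+b_{v_i}-(1+\gamma)(t_i+f_i)$. By (5),

$$|t_{i-1}-(1+\gamma)(t_i+f_i)|\le8\alpha.$$

Iterating gives

$$t_k+f_k\le t_i+8\ell\alpha\qquad(0\le i<k\le\ell).\tag{7}$$

In particular $t_k+f_k\le2t_0$, and hence $f_i\ge t_{i-1}-t_i-3\gamma t_0$. Since $t_\ell=b_v\le\gamma t_0$, summing gives $\sum_if_i\ge(1-4\ell\gamma)t_0$.

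By (6) and $1/(2d)=10\ell\gamma$, the terms other than the largest sum to at least $5\ell\gamma t_0$. So the second largest $f_i$ is at least $5\gamma t_0\ge\gamma^2$.

Compare $c$ with a split audit on the two children with the largest $f_i$. This shows that $p(s_y)+p(s_{y'})$ is within $2\alpha$ of the sum of those two values. Hence $p(s_y)$ and $p(s_{y'})$ are both at least $\gamma^2-2\alpha$.

**Step 3: The audit names a true claim.** Let $v_i$ be the earlier of $y$ and $y'$ in the hidden order. By (7), $t_i\ge\gamma^2-2\alpha-8\ell\alpha>\alpha$. Compare $c$ with the split audit on the same two children that lists $v_i$ first and names $e(v_i)$. This gives $p(C_{y,j})\ge t_i-\alpha>0$, so $j=e(y)$. Finally,

$$\xi(g_c)=\xi(x_y)=\xi(D_y)+(1+\gamma)p(s_y)\ge\gamma^2-6\alpha\ge\alpha/2.\qquad\square$$

*Proof of Lemma V.4.* Let $\Gamma\ge0$ be the largest gain in $X$ among swap functions of agent 1 that fix $x_o$ and swap functions of agent 2 that fix $c^*$. Define the following masses under $\mu$:

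- $P$ is the mass on audit columns;
- $B$ is the part of $P$ on rows outside the core;
- $Z=\sum_{a\text{ false}}\mu(a,c(a))$.

Put $\eta=\Gamma+2\alpha^8P$, and note that $|h_c|\le2$.

**Step 1: False claims are rare in audits.** For each audit $c$, let $a_c$ be the non-core row maximizing $\mu(a_c,c)$. Swapping each audit $c$ to $c(a_c)$ gives $\sum_c\mu(a_c,c)\le\eta$.

Next swap every false claim to the pass in its block. This gains $Z$ in $\mathcal H$. Each $g_c$ is constant on blocks, apart from a possible term $\mathbf 1_{C_{y,j}}$ on at most $\ell$ rows. The goal has mass at most $\eta$ in audits. Hence $\frac\alpha4(B-\eta)-\ell\eta+Z\le\Gamma$. It follows that

$$Z\le(\ell+2)\eta,\qquad 9B\le\eta/\alpha^2.\tag{8}$$

**Step 2: Audits are rare.** Let $m_c$ be the core mass in audit column $c$. When $m_c>0$, let $p_c$ be the corresponding conditional distribution, $\xi_c$ its signed measure, and

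$$\Delta_c=\max_{c'}p_c(h_{c'})-p_c(h_c).$$

Swapping each such $c$ to a maximizer gives $\sum_cm_c\Delta_c\le\alpha^{-8}\Gamma+4B$.

The values of $g_c$ lie in an interval of length one, so $\xi_c(g_c)\ge-1-\gamma$. Together with Lemma A.1, this gives $\xi_c(g_c)\ge\alpha/2-2\alpha^{-4}\Delta_c$.

Consider two swap functions of agent 1 that fix all non-core rows: $\phi$, and the map sending the core to $s_o$. Neither loses anything in $\mathcal H$. Add the gain of the first to $\gamma$ times the gain of the second. The bonus for passes costs at most $\alpha/4$ per unit of mass, so

$$2\Gamma\ge\sum_cm_c\Big(\xi_c(g_c)-\frac\alpha4\Big)\ge\frac\alpha4(P-B)-2\alpha^{-4}\big(\alpha^{-8}\Gamma+4B\big).$$

Using (8),

$$\alpha P/4\le3\alpha^{-12}\Gamma+9\alpha^{-4}B\le4\alpha^{-12}\Gamma+2\alpha^2P.$$

Thus $P\le32\alpha^{-13}\Gamma$. It follows that $\eta\le65\alpha^{-5}\Gamma$ and $Z\le\alpha^{-6}\Gamma$.

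**Step 3: The hidden columns.** Let $H$ be the mass on $\mathcal H\setminus\{c^*\}$. Swapping these columns to a split audit gains at least $\alpha^9H-Z$. So $H\le2\alpha^{-15}\Gamma$.

Let $H^*$ be the mass in column $c^*$ outside the goal row. Swapping every row to $x_o$ gains at least $H^*-2P$. Therefore

$$m:=1-\mu(x_o,c^*)=P+H+H^*\le3P+H+\Gamma\le3\alpha^{-15}\Gamma.$$

**Step 4: The noise.** The swap functions defining $\Gamma$ do nothing at $(x_o,c^*)$. The noise thus changes their gains by at most $2\rho m$. Hence

$$m\le3\alpha^{-15}\big(\Gamma_Y(\mu)+2\rho m\big)=3\alpha^{-15}\Gamma_Y(\mu)+m/2.\qquad\square$$

### E. Proof of Lemma V.5

Let $q_1,q_2,\dots$ be the orthonormalized measurements. For a set $I$ of coordinates, define its *energy* $W(I)=\sum_t\sum_{i\in I}q_t(i)^2$. The total energy is at most $Q$.

Put $\tau=\sigma^2/(64d)$ and $\bar W(I)=\min\{W(I),\tau\}$. The function $\bar W$ is subadditive. We write $\mathbf E_X$ for expectation with the noiseless game $X$ fixed.

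**Lemma A.2.** *Suppose $X-X'$ is supported on a disjoint union $I\cup I'$ and $\|X-X'\|_2^2\le32d$. Then*

$$\mathbf E_X\bar W(I)\le4\,\mathbf E_{X'}\bar W(I)+2\,\mathbf E_X\bar W(I').$$

*Proof.* Stop at the first measurement that would raise the energy of $I\cup I'$ above $\tau$, before it is answered. Count only the fraction of its energy that brings the total to $\tau$. If there is no such measurement, run to the end.

Let $Z$ and $Z'$ be the energies counted on $I$ and $I'$. They are functions of the seed and the answers received. They satisfy $Z\le\bar W(I)\le Z+Z'$ and $Z'\le\bar W(I')$.

By (2) and the Cauchy–Schwarz inequality, the KL divergence between the stopped transcripts under $X$ and $X'$ is at most $\mathbf E_X[Z+Z']/(4\tau)$. So (3) gives

$$\mathbf E_XZ\le2\mathbf E_{X'}Z+\tfrac12\mathbf E_X[Z+Z'].$$

Rearranging, $\mathbf E_X[Z+Z']\le4\mathbf E_{X'}Z+2\mathbf E_XZ'$. □

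*Proof of Lemma V.5.* Let $I_{a,c}$ consist of the two coordinates at the joint action $(a,c)$. For a leaf $j$, let $I_j$ be the union of the sets $I_{a,c(a)}$ over all claims $a$ that name $j$.

**Step 1: Locating a column.** Fix a claim $a$, the hidden orders, and the columns of all other claims. Changing $c(a)$ from $c$ to $c'$ changes at most four entries, each by at most one. Apply Lemma A.2 with $I=I_{a,c}$ and $I'=I_{a,c'}$, and average over ordered pairs $c\ne c'$. This gives

$$\mathbf E\bar W(I_{a,c(a)})\le\frac6{|\mathcal H|-1}\,\mathbf EW(\text{row }a).$$

Since $|\mathcal H|-1\ge A/3$, summing over claims gives

$$\sum_j\mathbf E\bar W(I_j)\le18Q/A.\tag{9}$$

**Step 2: Locating a last child.** Fix an internal node $v$ and an integer $1\le i\le(\ell-1)/2$. Obtain $X'$ from $X$ by reordering the children of $v$ as

$$v_1,\dots,v_i,\quad v_{\ell-i+1},\dots,v_\ell,\quad v_{i+1},\dots,v_{\ell-i}.$$

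This is a bijection on the hidden orders, so $X'$ has the same law as $X$. It moves $v_\ell$ to position $2i$.

True claims change only at $v_i$, $v_{\ell-i}$, $v_\ell$, $v$ and ancestors of $v$. These are at most $d+3$ nodes, so $\|X-X'\|_2^2\le8(d+3)\le32d$. Every affected claim names $e(v_i)$, $e(v_{\ell-i})$ or $e(v_\ell)$.

Let $\kappa_k=\mathbf E\bar W(I_{e(v_k)})$, where $v_k$ is the child in position $k$. Applying Lemma A.2 with $I=I_{e(v_\ell)}$ and averaging over $X$ gives

$$\kappa_\ell\le4\kappa_{2i}+2\kappa_i+2\kappa_{\ell-i}.$$

There are at least $\ell/4$ admissible values of $i$. Summing over them gives $\kappa_\ell\le(24/\ell)\sum_k\kappa_k$. Since $e(v)=e(v_\ell)$, this reads

$$\mathbf E\bar W(I_{e(v)})\le\frac{24}\ell\sum_{y\text{ child of }v}\mathbf E\bar W(I_{e(y)}).$$

**Step 3: Descending the tree.** Applying this inequality at all $d$ levels and then using (9),

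$$\mathbf E\bar W(I_{e(o)})\le(24/\ell)^d\cdot18Q/A.$$

If the entry $Y_1(x_o,c^*)$ is measured, its coordinate vector lies in the span of the $q_t$. That coordinate then has energy one, so $\bar W(I_{e(o)})=\tau$. Dividing the last display by $\tau$ proves the lemma. □
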